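# The cost of a sample from the normal density on a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\mathbf R^n$ be a convex set that contains the unit ball and is given by a membership oracle. We ask how many queries are needed to sample from $K$ according to the standard normal density
$$c\,e^{-|x|^2/2}.$$
Up to logarithmic factors, the worst-case answer is $n^2$ for the first sample and $n^2$ again for each later one.

The main result is the lower bound. Any algorithm that produces $k$ independent samples needs $\Omega(kn^2/\log^{27}(n+k+S))$ queries, even if it is first given $S$ arbitrary bits of information about $K$. Here $k,S\le\exp(n^{1/200})$. The same bound holds for the uniform density on a body in near-isotropic position. In both settings, nearly $n^2$ queries are also needed to pass from an exact sample to a new one that is accurate and independent to within $n^{-3}$. So the known random walks from a warm start are optimal among all algorithms, up to logarithmic factors.

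The matching upper bound for the first normal sample comes from the penalty function of Kannan and Li and a known sampler for Lipschitz potentials. With a randomly centred start, the same method gives the first uniform sample from a near-isotropic body in $O^*(n^{7/3})$ queries.

## 1 Introduction

Kannan and Li [9] considered sampling according to the standard normal density in a convex set $K$ containing the unit ball $B$. Their random walk takes $O^*(n^4)$ steps for the first sample and $O^*(n^3)$ for each later one. They hoped that the second figure could be lowered to $O^*(n^2)$, and Cousins and Vempala [5] achieved this. The cost of the first sample fell to $O^*(n^3)$ in [5] and to $O^*(n^{2.5})$ in the work of Kook and Vempala [13].

For the uniform density on a near-isotropic body, the cost from a warm start is also $O^*(n^2)$. This follows from progress on the isoperimetric problem of Kannan, Lovász and Simonovits [10], [11], [14]. Isoperimetry can therefore say little more about these walks. We ask whether some other kind of algorithm does better, perhaps by studying $K$ at length and then producing many samples cheaply.

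[We write $\gamma$ for the standard normal distribution and $\gamma_K$ for its normalized restriction to $K$. The variance is $1/2$ in [9], which makes no difference here. A body is *near-isotropic* if its centroid is $0$ and its covariance matrix lies between $I$ and $2I$; such a body contains $B$ [10]. The $O^*$ notation hides powers of $\log(n/\varepsilon)$, where $\varepsilon$ is the error in total variation. Algorithms compute with real numbers, and only membership queries are counted.]

We show that no algorithm does better by more than logarithmic factors. In either setting, $k$ independent samples cost $kn^2$ queries up to such factors, for all $k\le\exp(n^{1/200})$. This remains true after unlimited preprocessing, provided its result is stored in polynomially many bits (Theorem 3.2). Nearly $n^2$ queries are also needed for one later sample in the weak sense of $\varepsilon$-independence used in [9], with $\varepsilon=n^{-3}$ (Theorem 3.3). These statements are asymptotic, and we have not tried to reduce the power of the logarithm.

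Rademacher and Vempala [19] proved a nearly quadratic lower bound for computing volume, and Vempala [21] recently proved one for linear optimization. Liu, Peng, Stepin and Tang [16] give near-optimal oracle bounds for isotropic rounding. Such bounds have consequences for sampling whenever samples reveal the quantity sought. But a volume, an optimal point or a rounding map can be written down in polynomially many bits, so those consequences disappear once advice is allowed. For the normal density with a convex Lipschitz potential, Gopi, Lee and Liu [7] prove a lower bound that is at most linear in $n$.

Our hard sets are intersections of many random slabs. As in [19], we let the oracle name the first violated slab, so that the slabs stay conditionally independent. The new step is to show that each output point forces the algorithm to learn nearly $n$ bits about each of nearly $n$ more slabs. The proof gives signed weights to product sets, in the spirit of the partition bound in communication complexity [8]. It also uses Chebyshev polynomials as in [17], a change of measure familiar from PAC-Bayesian bounds [3], and the device of guessing the advice, as in [12].

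We then turn to upper bounds. Kannan and Li avoid sharp corners by allowing their walk to leave $K$ under a penalty, and this penalty is $O(n)$-Lipschitz. The sampler of [7] for Lipschitz potentials therefore gives the first normal sample in $O^*(n^2)$ queries (Theorem 4.4). We have not seen this combination recorded, but both ingredients are known.

For the uniform density on a near-isotropic body, the bound in [13] for the first sample is $O^*(n^{2.75})$. Cooling schedules of that kind have at least about $\sqrt n$ phases, so refining them leads at best to $n^{2.5}$. We obtain $O^*(n^{7/3})$ with two phases (Theorem 5.2).

## 2 Finding points in a random polytope

Throughout Sections 2 and 3, $n$ is sufficiently large. Let $1\le k\le\exp(3n^{1/200})$, and let $L$ be the least even integer with $L^2\ge100\log(nk)$. Then $L$ is large, $nk\le e^{L^2/100}$, and $n\ge L^{300}$. Put
$$p=e^{-L^2/2},\qquad N=\lfloor n/(pL^5)\rfloor,\qquad \nu=\lceil n^{3/2}\rceil .$$

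Let $\Omega$ be the sphere of radius $\sqrt n$, with uniform probability measure $\omega$. We use the standard bound
$$\omega\{a:|a\cdot v|>z\}\le2e^{-z^2/(2|v|^2)}.\tag{1}$$
Choose *rows* $a_1,\dots,a_N$ independently from $\omega$, and let
$$K=\{x:\ |a_i\cdot x|\le L\sqrt n\ \text{ for all } i\}.\tag{2}$$
This set is symmetric and contains $LB$.

**Definition 2.1** *A tuple of points $x_j=\sqrt n\,\theta_j$ is* spread *if*

1. *$\big||\theta_j|-1\big|\le L^{-2}$ for all $j$;*
2. *$|\theta_j\cdot\theta_{j'}|\le1/4$ for all $j\ne j'$;*
3. *for every $a\in\Omega$, at most $\nu$ indices $j$ have $|a\cdot\theta_j|>L$.*

The definition does not involve $K$, and it passes to subtuples. Section 3 shows that independent samples are spread. The following is our central theorem.

**Theorem 2.2** *An algorithm that makes at most $kn^2/L^{54}$ membership queries to the random set (2) outputs a spread $k$-tuple of points of $K$ with probability at most $\exp(-kn/L^{10})$.*

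**Idea of Proof.** A spread tuple fixed in advance lies in $K$ with probability at most about $\exp(-kn/L^{O(1)})$. A union bound over all tuples costs more than this. However, a tuple blurred by noise much longer than the points themselves is cheap to guess.

We build a statistic of one row and the blurred tuple that undoes the blur in expectation. It takes enormous values of both signs. Yet its average over any set of rows of measure at least $\exp(-n/L^{O(1)})$ is bounded with high probability, because random elements of such a set are nearly orthogonal. So the union bound can be carried out on all rows about which the algorithm has learnt much less than $n$ bits.

### 2.1 A signed statistic

Set
$$\sigma=L^5,\quad s=L^{-3},\quad q=L^4,\quad \Delta=\frac n{L^{41}},\quad U=\exp(n^{3/4}L^{25}),\quad\mu=\frac{kp}{L^4}.$$
Since $n\ge L^{300}$, we have
$$U^q\le e^{\Delta/2}.\tag{3}$$

We first define a bump just outside $[-L,L]$. With $m=L^8$ and $z_0=L+3/L$, let
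$$b(z)=\cos^{2m}\Big(\frac{z-z_0}{2L}\Big)=\sum_{|r|\le m}c_r\cos\frac{r(z-z_0)}L,\qquad c_r=4^{-m}\binom{2m}{m+r}.$$
Then $0\le b\le1$. For $|u|\le\pi/2$ we have $1-mu^2\le\cos^{2m}u\le e^{-mu^2}$. Hence
$$b(z)\ge\tfrac34\ \text{ if }|z-z_0|\le L^{-3},\qquad b(z)\le e^{-L^4}\ \text{ if }|z|\le L+1/L.\tag{4}$$
Next let
$$\psi(z)=\sum_{|r|\le m}c_r\,e^{(\sigma^2-s^2)r^2/(2L^2)}\cos\frac{r(z-z_0)}L .$$
Then $|\psi|\le e^{L^{24}}$, and
$$E\,\psi(z+\zeta)=b(z)\qquad\text{for }\zeta\sim N(0,\sigma^2-s^2).\tag{5}$$

One row may be close to many of the $k$ points, and it must count only once. Let $D=\lceil3\sqrt\nu\,\rceil$ and $J=1/\sin^2(\pi/2D)$, so that $J\ge2\nu$. With $T_D$ the Chebyshev polynomial, put
$$Q(z)=\tfrac12\big(1-T_D(1-2z/J)\big).$$
On $[0,J]$ this equals $\sin^2(D\arcsin\sqrt{z/J})$. So $Q(0)=0$, $Q(1)=1$, and $0\le Q\le1$ on $[0,2\nu]$.

Let $H(y_1,\dots,y_k)$ be the multilinear polynomial that agrees with $Q(\sum_j y_j)$ on $\{0,1\}^k$. It has degree at most $D$. The coefficient of a monomial of degree $d$ is the $d$-th finite difference of $Q$ at $0$, which is at most $2^d$ in absolute value. Therefore $|H(y)|\le(4k\max(1,\|y\|_\infty))^D$.

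For $W=(w_1,\dots,w_k)\in(\mathbf R^n)^k$, a point $a\in\Omega$, and a set $R\subseteq\Omega$ of positive measure, define
$$\Psi_W(a)=H\big(\psi(a\cdot w_1),\dots,\psi(a\cdot w_k)\big),\qquad u_W(R)=\frac1{\omega(R)}\int_R\Psi_W\,d\omega .$$
The bound on $H$ gives $|\Psi_W|\le U$. It also gives $|Q(z)|\le U$ for $z=0,1,\dots,k$.

### 2.2 Moments of the statistic

For $\Theta=(\theta_1,\dots,\theta_k)$, let $\rho_\Theta$ be the distribution of $W$ when the $w_j\sim N(\theta_j,\sigma^2I/n)$ are independent.

**Lemma 2.3** *Suppose $\sqrt n\,\Theta$ is spread, $W\sim\rho_\Theta$, and $\omega(R)\ge e^{-2\Delta}$. Then:*

*(a) $E\,u_W(R)^2\le2$ and $E\,u_W(R)^q\le2$.*

*(b) If $|a\cdot\theta_j|\le L$ for all $a\in R$ and all $j$, then $E\,u_W(R)^2\le e^{-L^4/4}$.*

*(c) $E\,u_W(\Omega)\ge\mu$.*

**Proof.** Fix $a\in\Omega$. Take independent $\xi_j\sim N(0,s^2)$, and then independent Bernoulli variables $Y_j$ with means $b(a\cdot\theta_j+\xi_j)$. Let $Z(a)=\sum_jY_j$.

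If $|a\cdot\theta_j|\le L$, then (4) gives $\Pr(Y_j=1)\le\eta:=2e^{-L^4/2}$. At most $\nu$ indices are not of this kind, so $\Pr(Z(a)>2\nu)\le(k\eta)^\nu\le e^{-n}$. With (3), this gives
$$E|Q(Z(a))|^r\le\Pr(Z(a)\ne0)+e^{-\Delta}\qquad(1\le r\le q).\tag{6}$$

Call $a^1,\dots,a^r\in\Omega$, with $r\le q$, *nearly orthogonal* if $|a^l\cdot a^{l'}|\le n/L^{20}$ whenever $l\ne l'$. For each $j$, the vector $(a^l\cdot(w_j-\theta_j))_{l\le r}$ is normal with covariance
$$\big(\sigma^2a^l\cdot a^{l'}/n\big)_{l,l'}=\Gamma+(\sigma^2-s^2)I .$$
The diagonal entries of $\Gamma$ equal $s^2=L^{-6}$. For a nearly orthogonal tuple, its other entries are at most $L^{-10}$ in absolute value. So $\Gamma$ is diagonally dominant, and hence positive semidefinite. We may therefore write, in distribution,
$$a^l\cdot w_j=a^l\cdot\theta_j+\xi_{lj}+\zeta_{lj},$$
where the vectors $(\xi_{lj})_l\sim N(0,\Gamma)$ and the numbers $\zeta_{lj}\sim N(0,\sigma^2-s^2)$ are all independent.

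Average over the $\zeta_{lj}$, using (5) and the multilinearity of $H$. We get
$$E\prod_{l\le r}\Psi_W(a^l)=E\prod_{l\le r}H\big((b(a^l\cdot\theta_j+\xi_{lj}))_j\big)=E\prod_{l\le r}Q(Z_l).\tag{7}$$
Here the $Z_l$ are independent given the $\xi_{lj}$, and each $Z_l$ is distributed as $Z(a^l)$. By Hölder's inequality and (6), the absolute value of (7) is at most $\max_l\Pr(Z(a^l)\ne0)+e^{-\Delta}$.

Now $E\,u_W(R)^r$ is the average of the left side of (7) over independent uniform points $a^1,\dots,a^r$ of $R$. By (1), these points fail to be nearly orthogonal with probability at most
$$q^2e^{-n/(2L^{40})}/\omega(R)^2\le q^2e^{-L\Delta/2+4\Delta}\le e^{-2\Delta}.$$
By (3), such tuples contribute at most $e^{-\Delta}$. Thus
$$|E\,u_W(R)^r|\le\sup_{a\in R}\Pr(Z(a)\ne0)+2e^{-\Delta}.$$
This proves (a). It also proves (b), since in that case the supremum is at most $k\eta$.

For (c), let $a\sim\omega$. Equation (7) with $r=1$ gives
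$$E\,u_W(\Omega)\ge\Pr(Z(a)=1)-e^{-\Delta}\ge\sum_j\Pr(Y_j=1)-\sum_{j\ne j'}\Pr(Y_j=Y_{j'}=1)-e^{-\Delta}.$$

The density of $a\cdot\theta_j$ at $z$ is within constant factors of $(1-z^2/(n|\theta_j|^2))^{(n-3)/2}$. On $[L,L+5/L]$ we have $z^2/|\theta_j|^2\le L^2+O(1)$, so the density there is at least a constant times $p$. Also $|\xi_j|\le1/L$ with probability at least $1/2$. So (4) gives $\Pr(Y_j=1)\ge cp/L^3$ for an absolute constant $c>0$.

If $|a\cdot\theta_j|$ and $|a\cdot\theta_{j'}|$ both exceed $L$, then $|a\cdot(\theta_j\pm\theta_{j'})|>2L$ for one choice of sign. Since $|\theta_j\pm\theta_{j'}|^2\le3$, the bound (1) gives
$$\Pr(Y_j=Y_{j'}=1)\le2\eta+4e^{-2L^2/3}\le5p\,e^{-L^2/6}.$$
As $k\le e^{L^2/100}$, part (c) follows. ∎

### 2.3 Proof of Theorem 2.2

We may assume that the algorithm is deterministic. We add $k$ queries at the end, in which it tests its own output. It then makes $T\le2kn^2/L^{54}$ queries in all.

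Answer a query $x$ by testing $|a_i\cdot x|\le L\sqrt n$ for $i=1,2,\dots$ until a test fails. This gives a binary tree with at most $(N+1)^T$ leaves and depth at most $NT\le e^{L^2}$. The inputs that reach a node form a product $R_1\times\dots\times R_N$, and each test splits one factor in two. We ignore nodes of probability zero.

Call a set $R\subseteq\Omega$ *large* if $\omega(R)\ge e^{-\Delta}$, and *tiny* if $\omega(R)<e^{-2\Delta}$. Put $\tau=kn/L^{10}$. A leaf with more than $\tau$ factors that are not large has probability at most $e^{-\tau\Delta}$. All such leaves together have probability at most
$$e^{L^2T}e^{-kn^2/L^{51}}\le\tfrac12e^{-\tau}.$$
Let $\mathcal S$ be the set of the remaining leaves at which the algorithm succeeds. We must show that $\mathcal S$ has probability at most $\frac12e^{-\tau}$.

*Each leaf of $\mathcal S$ accounts for many $W$.* Let $\lambda\in\mathcal S$ have output $\sqrt n\,\Theta$ and factors $R_i$. Let $\mathcal E_\lambda$ be the set of $W$ such that

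- (i) $u_W(\Omega)\ge\mu/2$;
- (ii) $|u_W(R)|\le2$ for $R=\Omega$, and for each non-tiny part $R$ of each split on the path to $\lambda$, whether or not the path takes that part;
- (iii) $|u_W(R_i)|\le1/N$ for every large factor $R_i$ of $\lambda$.

By Lemma 2.3(a),(c) and the Cauchy–Schwarz inequality, (i) has $\rho_\Theta$-probability at least $\mu^2/8\ge2e^{-2L^2}$. By Lemma 2.3(a), condition (ii) fails with probability at most $3e^{L^2}\cdot2^{1-q}$. The output has been tested, so Lemma 2.3(b) applies to the large factors, and (iii) fails with probability at most $N^3e^{-L^4/4}$. Hence $\rho_\Theta(\mathcal E_\lambda)\ge e^{-2L^2}$.

Let $\rho_0$ be the distribution for $\Theta=0$, which does not depend on the leaf. By Cauchy–Schwarz,
$$\rho_\Theta(\mathcal E_\lambda)^2\le\rho_0(\mathcal E_\lambda)\int\Big(\frac{d\rho_\Theta}{d\rho_0}\Big)^2d\rho_0=\rho_0(\mathcal E_\lambda)\exp\Big(\frac n{\sigma^2}\sum_j|\theta_j|^2\Big).$$
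The last exponent is at most $2\tau$, and $4L^2\le\tau$. So
$$\rho_0(\mathcal E_\lambda)\ge e^{-3\tau}.\tag{8}$$

*Each $W$ accounts for few leaves.* Fix a $W$ that lies in some $\mathcal E_\lambda$. Let $v(R)=3-u_W(R)$ if $R$ is large, and $v(R)=1$ otherwise. Give each node the weight $\prod_i\omega(R_i)v(R_i)$.

Whenever a split has a non-tiny part with $|u_W|>2$, delete both children and their descendants. Every factor of a remaining node has $v\ge1$, and every leaf $\lambda$ with $W\in\mathcal E_\lambda$ remains. For a remaining split $R=R'\cup R''$, we claim that
$$\omega(R')v(R')+\omega(R'')v(R'')\le(1+2Ue^{-\Delta})\,\omega(R)v(R).\tag{9}$$
If $R$ is not large, all three values of $v$ equal $1$ and (9) is clear. Suppose $R$ is large. A non-tiny part has $v\le3-u_W$. A tiny part has $v\le3-u_W+U$, and its measure is at most $e^{-\Delta}\omega(R)$. The set function $\omega\cdot(3-u_W)$ is additive and $v(R)\ge1$, so (9) follows.

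Apply (9) at every level of the tree. The total weight of the remaining leaves is at most
$$(1+2Ue^{-\Delta})^{NT}(3-\mu/2)^N\le2\cdot3^Ne^{-N\mu/6}.$$
If $\lambda\in\mathcal S$ and $W\in\mathcal E_\lambda$, then by (iii) the weight of $\lambda$ is at least $\Pr(\lambda)(3-1/N)^N3^{-\tau}\ge\frac23\Pr(\lambda)3^{N-\tau}$. Since $N\mu\ge L\tau/2$, we obtain
$$\sum_{\lambda\in\mathcal S:\ W\in\mathcal E_\lambda}\Pr(\lambda)\le3^{\tau+1}e^{-L\tau/12}.\tag{10}$$

The bound (10) is trivial for all other $W$. Integrate it with respect to $\rho_0$ and use (8):
$$\sum_{\lambda\in\mathcal S}\Pr(\lambda)\le e^{3\tau}\,3^{\tau+1}e^{-L\tau/12}\le\tfrac12e^{-\tau}.\qquad∎$$

## 3 From search to sampling

### 3.1 Samples are spread

Fix any rows in (2). By Šidák's inequality [20], the normal measure of an intersection of symmetric slabs is at least the product of their measures. So
$$\gamma(K)\ge(1-p)^N\ge e^{-2n/L^5}.\tag{11}$$
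By Anderson's inequality [1], $\gamma(K-v)\le\gamma(K)$ for every $v$. So for $X\sim\gamma_K$,
$$E\,e^{v\cdot X}\le e^{|v|^2/2}.\tag{12}$$

To treat the uniform density, note that (12) gives $E|X|^2\le n$. Hence for some $r^2\in\{2,4,\dots,2n\}$, the shell $r^2-2<|x|^2\le r^2$ has $\gamma_K$-measure at least $1/(2n)$. Let $K'=K\cap rB$. The density of the uniform distribution on $K'$ with respect to $\gamma_K$ is proportional to $e^{|x|^2/2}1_{\{|x|\le r\}}$. It is therefore at most $2en\le6n$.

Since $B\subseteq K'\subseteq\sqrt{2n}\,B$, there is an invertible matrix $G$, described by $O(n^2\log n)$ bits, such that $GK'$ is near-isotropic. Given $r$ and $G$, a query to $GK'$ costs one query to $K$. A uniform sample from $GK'$ is mapped by $G^{-1}$ to one from $K'$.

**Lemma 3.1** *Let $\pi$ be $\gamma_K$ or the uniform distribution on $K'$. Then $10k$ independent samples from $\pi$ are spread with probability $1-o(1)$. Any two of them satisfy condition 1 and $|\theta\cdot\theta'|\le2L/\sqrt n$, except with probability $13ne^{-L^2/2}$.*

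**Proof.** In both cases $\pi\le6n\gamma_K$. By Gaussian concentration of $|x|$ and (11), a sample violates condition 1 with probability at most
$$12n\exp\big(2n/L^5-n/(3L^4)\big)\le e^{-n/(4L^4)}.$$
If $|x'|\le2\sqrt n$, then (12) gives $\pi\{x:|x\cdot x'|>2L\sqrt n\}\le12ne^{-L^2/2}$. This proves the last assertion. A union bound now gives conditions 1 and 2.

If condition 3 fails, then some $n$ of the samples satisfy $|\sum\pm x_j|>nL$ for some choice of signs. Let $V$ be a fixed signed sum of $n$ independent samples from $\gamma_K$, and let $g\sim\gamma$ be independent of $V$. By (12),
$$E\,e^{|V|^2/(4n)}=E\,e^{g\cdot V/\sqrt{2n}}\le E\,e^{|g|^2/4}=2^{n/2}.$$
So condition 3 fails with probability at most $(20k)^n(6n)^n2^{n/2}e^{-nL^2/4}=o(1)$. ∎

### 3.2 Many samples after preprocessing

The *normal problem* is to sample from $\gamma_K$ for a convex set $K\supseteq B$. The *uniform problem* is to sample uniformly from a near-isotropic body. An algorithm has *$S$ bits of advice* if it receives a string of $S$ bits that is an arbitrary function of the input set.

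**Theorem 3.2** *Let $k\ge1$ and $S\ge0$ be at most $\exp(n^{1/200})$. Consider an algorithm with $S$ bits of advice for the normal problem or for the uniform problem. Suppose that on every input it outputs $k$ points whose joint distribution is within total variation distance $1/2$ of that of $k$ independent samples. Then on some input its expected number of queries is*
$$\Omega\Big(\frac{kn^2}{\log^{27}(n+k+S)}\Big).$$

**Proof.** Let $T$ bound the expected number of queries. Put $d=n^2+S$, and use Section 2 and Lemma 3.1 with $dk$ in place of $k$.

Suppose first that we know the advice, and also $r$ and $G$ in the uniform case. Run the algorithm $10d$ times independently, stopping each run if it exceeds $10T$ queries. Each run can be coupled to agree with $k$ exact independent samples with probability at least $0.4$. By Markov's inequality applied to the number of failures, at least $d$ runs agree with probability at least $1/3$.

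Test all the outputs for membership in $K$, after applying $G^{-1}$ in the uniform case. Among those that pass, search for a spread $dk$-tuple; this needs no queries. By Lemma 3.1, the search succeeds with probability at least $0.3$, whatever the rows are.

Now guess the advice, $r$ and $G$ at random. This gives an algorithm without advice that makes at most $100dT+10dk$ queries. Its success probability is at least
$$0.3\cdot2^{-S-O(n^2\log n)}>\exp(-dkn/L^{10}).$$
By Theorem 2.2, $100dT+10dk>dkn^2/L^{54}$. Since $L^2=O(\log(n+k+S))$, the theorem follows. ∎

### 3.3 The next sample from a warm start

A spectral gap gives only a weak form of independence between successive samples. As in [9], call $X$ and $Y$ *$\varepsilon$-independent* if
$$|\Pr(X\in A,\ Y\in A')-\Pr(X\in A)\Pr(Y\in A')|\le\varepsilon$$
for all measurable $A,A'$. The lower bound holds for this notion too.

**Theorem 3.3** *Let $\varepsilon=n^{-3}$. Consider an algorithm for the normal problem or the uniform problem that is given an exact sample $X$. Suppose that on every input it outputs a point that is $\varepsilon$-independent of $X$ and whose distribution is within total variation distance $\varepsilon$ of the target. Then on some input its expected number of queries is $\Omega(n^2/\log^{27}n)$.*

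**Proof.** Let $T$ bound the expected number of queries. Take $k=\lceil n^{5/4}\rceil$, so that condition 3 of Definition 2.1 is vacuous. In the uniform case, apply $G^{-1}$ to all points. Run the algorithm $k$ times from the same $X$, with independent coins.

Let $Y,Y'$ be two of the outputs. We have
$$\mathrm{Cov}\big(1_A(Y),1_{A'}(Y')\big)=\mathrm{Cov}\big(\Pr(Y\in A\mid X),1_{A'}(Y')\big).$$
A function of $X$ with values in $[0,1]$ is an average of indicator functions. Hence $Y$ and $Y'$ are $\varepsilon$-independent, and $|\mathrm{Cov}(f(Y),g(Y'))|\le4\varepsilon$ whenever $|f|,|g|\le1$.

Grothendieck's inequality [18] extends this bound, at a cost of a factor less than $2$, to inner products of functions with values in the unit ball of a Hilbert space. Apply it to $y\mapsto(y/|y|)^{\otimes6}$. Comparing with two independent exact samples and using Lemma 3.1, we get
$$E\cos^6\angle(Y,Y')\le8\varepsilon+2\varepsilon+O(L^6/n^3)=O(L^6/n^3).$$
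There are $O(n^{5/2})$ pairs. So with probability $1-o(1)$, all the cosines are at most $1/5$ in absolute value. With probability $1-o(1)$, all the outputs also lie in $K$ and satisfy condition 1. They are then spread.

If we stop after $10kT$ queries in all, we still succeed with probability at least $1/2$. By (11), the distribution of $X$ is at most $e^n\gamma$. So we may draw $X$ from $\gamma$, guess $r$ and $G$, and succeed with probability
$$e^{-O(n^2\log n)}>\exp(-kn/L^{10}).$$
Theorem 2.2 gives $10kT>kn^2/L^{54}$. ∎

## 4 The standard normal density case

From now on $K$ is any closed convex set containing $B$, and $n\ge4$. The walk in this section is the proximal sampler [15], [4], implemented along the lines of [7], [6]. We include the short proofs.

We use the Talagrand and logarithmic Sobolev inequalities [2]. Suppose $\pi$ has density $e^{-\alpha|x|^2/2}$ times a log-concave function, and $d\pi'=e^Fd\pi$ is a probability measure. Then
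$$\alpha^2W_2(\pi',\pi)^2\le2\alpha\,E_{\pi'}F\le E_{\pi'}|\nabla F|^2,\tag{13}$$
where $W_2$ is the quadratic Wasserstein distance. The second inequality is for locally Lipschitz $F$.

### 4.1 Penalty function

Let $\varphi(x)=\inf\{r>0:x\in rK\}$. Following [9], put
$$f(x)=2n\max(\varphi(x)-1,0).$$
Since $B\subseteq K$, the function $f$ is convex and $2n$-Lipschitz. Bisection computes $f(x)$ to within $\delta$ in $O(\log(n(1+|x|)/\delta))$ queries.

For $t\ge0$ and $c\in\mathbf R^n$, let $\pi_{t,c}$ have density proportional to $e^{-f(x)-t|x-c|^2/2}$ on all of $\mathbf R^n$. When $t=0$, we assume that $K$ is bounded.

**Lemma 4.1** *We have $\pi_{t,0}(K)\ge1/2$. Also, the matrix $E\,xx^T$ under $\pi_{0,0}$ is at most four times the same matrix under the uniform distribution on $K$.*

**Proof.** Write $e^{-f}=\int_0^\infty2ne^{-2nr}1_{(1+r)K}\,dr$. Replacing $K$ by $(1+r)K$ multiplies the integral of $e^{-t|x|^2/2}$ by at most $e^{nr}$. It multiplies the integral of $(v\cdot x)^2$ by at most $e^{(n+2)r}$. Now integrate over $r$. ∎

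### 4.2 Step size

The *walk for $\pi_{t,c}$* moves from $x$ as follows. It draws $y\sim N(x,hI)$, and then draws the next point $x'$ with density proportional to $\pi_{t,c}(x')e^{-|x'-y|^2/(2h)}$. This walk is reversible, with steady state $\pi_{t,c}$. The second draw has density proportional to $e^{-f}$ with respect to
$$\mathcal N=N\Big(\frac{y+thc}{1+th},\ \frac{h}{1+th}I\Big).$$

**Lemma 4.2** *Let $\delta\le1/10$ and $h=1/(16n^2\log(1/\delta))$. From any point, one step can be simulated to within total variation distance $O(\delta)$, using an expected $O(1)$ evaluations of $f$ to accuracy $\delta$.*

**Proof.** Draw $x',x''$ independently from $\mathcal N$, and put $Z=f(x'')-f(x')$. Accept $x'$ with probability $\min(1,e^{Z-1})$, and otherwise repeat.

Without the minimum, the accepted measure would be proportional to the target and would have mass $Ee^{Z-1}\ge1/e$. Gaussian concentration gives $Ee^{uZ}\le e^{4n^2hu^2}$. Taking $u=2\log(1/\delta)$, we see that the minimum removes mass at most $Ee^{u(Z-1)}\le\delta$. Errors in evaluating $f$ change the acceptance probabilities by factors between $e^{-2\delta}$ and $e^{2\delta}$. ∎

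### 4.3 Convergence rate

**Lemma 4.3** *Let $1/n\le t\le2$ and $|c|\le(n/\varepsilon)^{O(1)}$. Then $\pi_{t,c}$ can be sampled to within total variation distance $\varepsilon$ in $O^*(n^2/t)$ queries.*

**Proof.** Start the walk at $c$. Applying (13) with $\pi=N(c,I/t)$ shows that the initial $W_2$ distance to the steady state is at most $2n/t+\sqrt{n/t}$.

Couple two copies of the walk by giving them the same increment $y-x$. By (13) with $\alpha=t+1/h$, the second draws from $y$ and $\tilde y$ are at $W_2$ distance at most $|y-\tilde y|/(1+th)$. So each step divides the $W_2$ distance by $1+th$. One further step turns a $W_2$ distance $w$ into a total variation distance of at most $w/\sqrt h$. Thus $O^*(1/(th))$ steps suffice.

Take $\delta$ to be a sufficiently high power of $\varepsilon/n$ in Lemma 4.2. Except with probability $O(\varepsilon)$, all points examined have norm $(n/\varepsilon)^{O(1)}$, and each step takes $O^*(1)$ queries. We stop the walk if this fails, and rescale $\varepsilon$ by a constant. ∎

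**Algorithm** Sample from $\pi_{1,0}$ by Lemma 4.3. Output the point if it lies in $K$. Otherwise repeat, at most $O(\log(1/\varepsilon))$ times.

Conditioned on $K$, the distribution $\pi_{1,0}$ is $\gamma_K$. So Lemma 4.1 gives the following.

**Theorem 4.4** *For every closed convex $K\supseteq B$, a point within total variation distance $\varepsilon$ of $\gamma_K$ can be drawn in $O^*(n^2)$ queries, with no warm start.*

Apply this $k$ times with $\varepsilon=1/(2k)$ and compare with Theorem 3.2. For $k\le\exp(n^{1/200})$, the query complexity of $k$ normal samples is $kn^2$, up to powers of $\log(nk)$.

## 5 The uniform density case

Here the walk has a good spectral gap, but it need not contract distances. A starting density bounded by $e^M$ times the steady state costs about $M$ relaxation times. We show that a randomly centred normal factor gives $M=O^*(n^{1/3})$.

Write $\pi=\pi_{0,0}$. Let $C_P$ be its Poincaré constant, the least number with $\mathrm{Var}_\pi g\le C_P\,E_\pi|\nabla g|^2$ for all smooth $g$.

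Suppose $X\sim\pi$ and $Y\sim N(X,hI)$. For a function $g$, put $\bar g(x)=E[g(Y)\mid X=x]$. Cauchy–Schwarz gives $|\nabla\bar g(x)|^2\le\mathrm{Var}(g(Y)\mid X=x)/h$. Hence
$$\mathrm{Var}\,\bar g(X)\le\frac{C_P}h\big(\mathrm{Var}\,g(Y)-\mathrm{Var}\,\bar g(X)\big).$$
The two conditional expectation operators are adjoint. So for every square-integrable $g$,
$$\mathrm{Var}\,E[g(X)\mid Y]\le\frac{C_P}{C_P+h}\,\mathrm{Var}\,g(X).\tag{14}$$
In particular, each step of the walk for $\pi$ contracts mean-zero functions in $L^2(\pi)$ by the factor $C_P/(C_P+h)$. This is the bound of [4].

**Lemma 5.1** *Let $c\sim N(0,I/t)$ and then $X_0\sim\pi_{t,c}$. Put*
$$\mathcal I=t\,|E_\pi x|^2+t^2C_P\,\mathrm{tr}\,\mathrm{Cov}(\pi),\qquad M=\mathcal I+\sqrt{2\mathcal I\log(1/\varepsilon)}.$$
*Then the distribution of $X_0$ is the sum of a measure bounded by $e^M\pi$ and a measure of mass at most $\varepsilon$.*

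**Proof.** Let $X\sim\pi$, let $Y\sim N(\sqrt t\,X,I)$, and let $\beta$ be the distribution of $Y$. Given $Y=y$, the distribution of $X$ is $\pi_{t,y/\sqrt t}$. The function
$$F(y)=\log\frac{d\beta}{d\gamma}(y)=\log E\,e^{\sqrt t\,y\cdot X-t|X|^2/2}$$
is convex, and $\nabla F(y)=\sqrt t\,E[X\mid Y=y]$. Apply (14) with $h=1/t$ to each coordinate of $X$. This gives $E_\beta|\nabla F|^2\le\mathcal I$.

Let $A=\{F<-M\}$, and suppose that $\gamma(A)>\varepsilon$. By (13) and the triangle inequality,
$$W_2(\beta,\gamma_A)\le\sqrt{\mathcal I}+\sqrt{2\log(1/\varepsilon)}.$$
Let $(Y,Y')$ be an optimal coupling of $\beta$ and $\gamma_A$. We have $EF(Y)\ge0$, since it is a relative entropy. By convexity,
$$EF(Y')\ge EF(Y)+E\,\nabla F(Y)\cdot(Y'-Y)\ge-M.$$
This contradicts the definition of $A$, so $\gamma(A)\le\varepsilon$.

Outside $A$ we have $\gamma\le e^M\beta$. Averaging $\pi_{t,y/\sqrt t}$ over $y\sim\beta$ gives $\pi$, and the lemma follows. ∎

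**Algorithm** Let $t=n^{-1/3}$. Draw $c\sim N(0,I/t)$, and sample from $\pi_{t,c}$ by Lemma 4.3. From that point, run the walk for $\pi$ for $O^*(n^{7/3})$ steps. Output the result if it lies in $K$. Otherwise repeat, at most $O(\log(1/\varepsilon))$ times.

**Theorem 5.2** *Suppose $B\subseteq K$ and the uniform distribution on $K$ has $E\,xx^T\preceq2I$; for example, let $K$ be near-isotropic. Then a point within total variation distance $\varepsilon$ of uniform can be drawn in $O^*(n^{7/3})$ queries, with no warm start.*

**Proof.** By Lemma 4.1, $E_\pi xx^T\preceq8I$. Klartag [11] proved that every log-concave distribution has Poincaré constant at most $O(\log n)$ times the norm of its covariance matrix. So $C_P=O(\log n)$, and $M=O^*(n^{1/3})$ in Lemma 5.1.

The first phase costs $O^*(n^2/t)=O^*(n^{7/3})$ queries. By (14) and Lemma 5.1, the second phase comes within $O(\varepsilon)$ of $\pi$ after
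$$O\big((1+C_P/h)(M+\log(1/\varepsilon))\big)=O^*(n^{7/3})$$
steps. As in Lemma 4.3, each step costs $O^*(1)$ queries. Finally, $\pi(K)\ge1/2$, and $\pi$ conditioned on $K$ is uniform. ∎

## 6 Open Problems

We have not determined the cost of the first uniform sample from a near-isotropic body. Theorems 3.2 and 5.2 place its exponent between $2$ and $7/3$.

Kannan and Li suggested that normal samples might come faster than uniform ones when one knows only that $B\subseteq K\subseteq O(\sqrt n)B$. The normal side of this comparison is now known. A strict separation would need a lower bound above $n^2$ for one uniform sample.

Our lower bound is for oracles. It says nothing about the arithmetic cost of the orthant problem in [9], where all the constraints are given explicitly.
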